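# On the Euclidean Overshoot of Plug-and-Play Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play (PnP) inpainting with a kernel denoiser is known to be contractive in a weighted norm, for ISTA and for ADMM with any penalty $\rho>0$. Reconstruction error, however, is measured in the Euclidean norm, in which these operators can be expansive. This suggests two questions: By what factor can the error grow before it decays? Does the factor depend on the algorithm? We determine the worst-case growth exponent for images with $n$ pixels. (i) For PnP-ISTA, the factor is between $n^{1/4}/2$ and $n^{1/4}$, whereas the known contraction gives $n^{1/2}$. (ii) PnP-ADMM has a transition at $\rho=9$. Below it, the factor has order $n^{1/4}$. Above it, the factor is $n^{\delta(\rho)+o(1)}$, where $\delta$ is explicit and increases from $1/4$ to $1/2$. Nonlocal means denoisers realize all the lower bounds.

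## 1. Introduction

In inpainting, an image in $\mathbb R^n$ must be estimated from noisy values at some of its pixels. PnP methods do this by running a proximal algorithm, such as ISTA or ADMM, with a denoiser as the regularization step [2]. With a kernel denoiser $W=D^{-1}K$, such as nonlocal means (NLM) [3], the error is multiplied at each iteration by a fixed matrix $Q$.

The asymptotics of this iteration are well understood. Gavaskar and Chaudhury [4] proved convergence of PnP-ISTA. Athalye, Chaudhury, and Kumar [1] showed that both algorithms are contractive in the norm $\|x\|_D=(x^\top Dx)^{1/2}$. Later work estimated contraction factors in this norm, covering other forward models through scaled algorithms [6], and studied the spectral radius for general stochastic denoisers [7].

Euclidean contractivity is known for symmetric denoisers [1] and for denoisers designed to be nonexpansive [8]. A kernel denoiser, however, has $\|W\|_2>1$ unless it is doubly stochastic [5], and Table 1 of [1] records PnP operators with $\|Q\|_2\approx1.017$. Thus the mean squared distance to the limit can increase. We ask how large the *overshoot*
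$$\Gamma(Q)=\sup_{k\ge0}\|Q^k\|_2$$
can be. The best general bound we know is $\Gamma(Q)\le\sqrt n$. It follows from [1] by comparing the two norms, and it does not distinguish between algorithms or parameters. Our results are as follows.

(i) For PnP-ISTA, the worst-case overshoot is $n^{1/4}$ within a factor of two, for every step size in $(0,2)$ (Theorem 1).

(ii) For PnP-ADMM, we find the exact exponent for every penalty (Theorem 3). It equals $1/4$ if and only if $\rho\le9$. The main step is a sharp threshold for the stability of PnP-ADMM in weighted $\ell^p$ norms (Theorem 2 and Corollary 1).

Section 2 fixes the setting, Section 3 presents the results, and Section 4 evaluates the exponent. The proofs are in the Appendix.

## 2. Background

We write $e$ for the all-ones vector and use the class of denoisers in [6, Assumption 1].

**Definition 1.** Let $K$ be symmetric, positive semidefinite, entrywise nonnegative, and irreducible, with $K_{ii}=1$. Put $d=Ke$ and $D=\operatorname{diag}(d)$. Then $W=D^{-1}K$ is a *kernel denoiser*.

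It follows that $K_{ij}\le1$, that $1\le d_i\le n$, and that the eigenvalues of $W$ lie in $[0,1]$. The main example [2, 6] is NLM:
$$K_{ij}=e^{-\|\zeta_i-\zeta_j\|_2^2/h^2}\operatorname{Hat}(i-j),\qquad \operatorname{Hat}(u,v)=(1-|u|/r)_+(1-|v|/r)_+ .$$
Here $\zeta_i$ is the $\ell\times\ell$ patch of a guide image centered at pixel $i$, with reflection at the boundary, and $r>1$ is the window radius. Images are square throughout, so $n\ge4$ is a perfect square.

Let $\Omega\ne\emptyset$ be the set of observed pixels, and let $A$ be the diagonal projection onto $\Omega$. With step size $\gamma\in(0,2)$, the errors of PnP-ISTA satisfy $x_{k+1}-x^*=P(x_k-x^*)$, where
$$P=WG,\qquad G=I-\gamma A .$$
The output of PnP-ADMM is $y_k=Wu_k$, where $u_{k+1}-u^*=R(u_k-u^*)$ with $R=\frac12\big(I+F(2W-I)\big)$ and $F=2(I+\rho A)^{-1}-I$; see [1, Section 2]. Equivalently,
$$R=sA+FW,\qquad F=I-2sA,\qquad s=\frac{\rho}{1+\rho}.\tag{1}$$

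**Proposition 1** ([1, Theorem 3]). *We have $\|P\|_D<1$. If $W$ is nonsingular, then $\|R\|_D<1$ for every $\rho>0$.*

Let $\Gamma_{\rm ISTA}(n,\gamma)$ and $\Gamma_{\rm ADMM}(n,\rho)$ be the suprema of $\Gamma(P)$ and $\Gamma(R)$ over all kernel denoisers and masks on $n$ pixels. We use the norms
$$\|x\|_{p,D}=\Big(\sum_i d_i|x_i|^p\Big)^{1/p}$$
on $\mathbb C^n$ and the operator norms they induce.

## 3. Results and Discussion

### 3.1 PnP-ISTA

Passing from $\|\cdot\|_2$ to $\|\cdot\|_D$ and back can cost a factor $\sqrt n$. It is cheaper to pass through $\|\cdot\|_{4,D}$, because the denoiser makes the first conversion at no cost.

**Lemma 1.** *For $p\ge2$, we have $\|Wx\|_{p,D}\le\|x\|_{p/2}$. Moreover, $\|x\|_2\le(\operatorname{tr}W)^{1/4}\|x\|_{4,D}$.*

Here $\operatorname{tr}W=\sum_i1/d_i\in[1,n]$ is the number of degrees of freedom of the denoiser.

**Theorem 1.** *For $\gamma\in(0,2)$ and $k\ge1$,*
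$$\|P^k\|_2\le(\operatorname{tr}W)^{1/4}\,\|P\|_D^{(k-1)/2}.$$
*Furthermore, $\frac12n^{1/4}\le\Gamma_{\rm ISTA}(n,\gamma)\le n^{1/4}$. The lower bound holds even if the supremum is restricted to NLM denoisers.*

**Remark 1.** The unit diagonal, which is not required in [1], is essential here. If $K=vv^\top$ and the positive vector $v$ concentrates on a missing pixel, then $\|P\|_2\to\sqrt n$. ◆

### 3.2 PnP-ADMM

Theorem 1 interpolates between $\|P\|_D<1$ and $\|P\|_\infty\le1$. For ADMM, the corresponding bound is $\|R\|_\infty\le\max\{1,s+|1-2s|\}$, which exceeds one as soon as $\rho>2$. Nevertheless, the powers of $R$ remain bounded on a much larger range. For $2\le p\le4$, define
$$\kappa=1-\frac2p,\qquad m_p=\max_{y\ge0}\frac{\sinh^2(\kappa y)}{\cosh^2y}.\tag{2}$$
The function $p\mapsto m_p$ is continuous and strictly increasing, with $m_2=0$ and $m_4=\max_{z\ge1}(z-1)/(2z^2)=1/8$. The number $\sqrt{m_p}$ also occurs in the study of the numerical index of $\ell^p$ [14].

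**Theorem 2.** *Let $2<p\le4$ and $0<\rho<1+1/m_p$. There is a constant $C_{p,\rho}$ such that $\|R^k\|_{p,D}\le C_{p,\rho}$ for all $k$, all $n$, all kernel denoisers, and all masks.*

The proof reduces a resolvent estimate to inequalities for pairs of pixels. For Markov semigroups, such reductions go back to Liskevich and Perelmuter [9]; see also Haase [10]. Since $R$ need not be nonnegative or an $\ell^\infty$ contraction, their results do not apply to it. We use different complex multipliers on observed and missing pixels, together with a correction that exploits the semidefiniteness of $K$.

Define $\delta(\rho)=1/4$ for $\rho\le9$. For $\rho>9$, let $\delta(\rho)$ be the unique $\delta\in(1/4,1/2)$ such that
$$\max_{y\ge0}\frac{\sinh\big((1-2\delta)y\big)}{\cosh y}=\frac1{\sqrt{\rho-1}}.\tag{3}$$

**Theorem 3.** *For each fixed $\rho>0$,*
$$\Gamma_{\rm ADMM}(n,\rho)=n^{\delta(\rho)+o(1)}\qquad(n\to\infty).$$
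*If $\rho<9$, then $\Gamma(R)\le C_\rho(\operatorname{tr}W)^{1/4}$ and $\frac12n^{1/4}\le\Gamma_{\rm ADMM}(n,\rho)\le C_\rho n^{1/4}$. The lower bounds hold even if the supremum is restricted to NLM denoisers.*

**Corollary 1.** *The threshold in Theorem 2 is sharp: no such constant exists if $\rho>1+1/m_p$.*

The number 9 arises as follows. On observed pixels, $R$ acts as $sI-(2s-1)W$, so an eigenvalue of $W$ below $-1/(\rho-1)$ would cause growth. A kernel denoiser has no negative eigenvalues. It can, however, have negative *approximate* eigenvalues, as a nonnormal Toeplitz matrix can [13]. In the norm $\|\cdot\|_{4,D}$, these reach down to $-1/8$.

**Remark 2.** Theorem 3 also holds for the output $y_k$, that is, with $\sup_k\|WR^k\|_2$ in place of $\Gamma(R)$; see the end of Appendix A.4. ◆

## 4. Numerical Values

The following values are obtained by evaluating (3).

| $\rho$ | $(0,9]$ | $10+6\sqrt3\approx20.4$ | $36.3$ | $56.8$ | $228$ |
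|---|---|---|---|---|---|
| $\delta(\rho)$ | $1/4$ | $1/3$ | $0.375$ | $0.40$ | $0.45$ |

For large penalties, $\delta(\rho)\approx\frac12-0.754/\sqrt\rho$. Hence the exponent $1/2$ implied by [1] is the best one valid for all penalties at once, but it is not attained at any single penalty.

These are worst-case statements, and our examples use search windows that grow with the image. If the window has $N$ pixels, then $d_i\le N$, and Proposition 1 limits the overshoot to $\sqrt N$.

## 5. Conclusion

The weighted contraction property treats PnP-ISTA and PnP-ADMM alike, but their Euclidean transients differ. The worst-case overshoot of PnP-ISTA has exponent $1/4$. PnP-ADMM shares this exponent up to $\rho=9$ and has a strictly larger one beyond. We have not determined the factor $n^{o(1)}$ for $\rho\ge9$, nor whether Theorem 2 holds at the endpoint $\rho=1+1/m_p$.

## A. Appendix

### A.1 Proof of Lemma 1

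The symmetric matrix $D^{-1/2}KD^{-1/2}$ has spectrum in $[0,1]$, so $KD^{-1}K\preceq K$. Put $z_i=|x_i|^{p/2}$. Jensen's inequality gives $|(Wx)_i|^{p/2}\le(Wz)_i$. Therefore
$$\|Wx\|_{p,D}^p\le z^\top KD^{-1}Kz\le z^\top Kz\le\Big(\sum_iz_i\Big)^2=\|x\|_{p/2}^p .$$
The second claim is the Cauchy–Schwarz inequality applied to $\sum_i d_i^{-1/2}\cdot d_i^{1/2}|x_i|^2$. ∎

### A.2 Proof of Theorem 1

We first show how to place a prescribed kernel inside an NLM denoiser.

**Proposition 2.** *Let $S$ be a set of pixels whose patches are disjoint and lie inside the image. Given $\xi_i\in\mathbb R^{\ell^2}$ for $i\in S$, put*
$$(K_S)_{ij}=e^{-\|\xi_i-\xi_j\|_2^2}\operatorname{Hat}(i-j).$$
*Let $Q$ denote $P$ or $R$, and let $Q_S$ be the corresponding operator for $K_S$ and the possibly empty mask $\Omega\cap S$. Then the supremum of $\Gamma(Q)$ over NLM denoisers is at least $\Gamma(Q_S)$.*

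*Proof.* Take $h=1$. Form a guide by writing $\xi_i$ in the patch around each $i\in S$ and zero elsewhere. Then add $\Lambda$ to the intensity at each pixel of $S$.

The $S\times S$ block of $K$ equals $K_S$. Each squared patch distance is a polynomial in $\Lambda$, so $K$ converges as $\Lambda\to\infty$. For $i\in S$ and $j\notin S$, the patch centers differ by $\Lambda+O(1)$, so $K_{ij}\to0$. Thus, for each $k$, the matrix $Q^k$ tends to a block diagonal matrix with $Q_S^k$ as a block. An affine rescaling of the guide, with a matching change of $h$, puts its intensities in $[0,1]$. ∎

*Upper bound.* Since $\|P\|_\infty\le1$, the Riesz–Thorin theorem gives $\|P\|_{4,D}\le\|P\|_D^{1/2}$. By Lemma 1 and $\|G\|_2\le1$,
$$\|P^kx\|_2\le(\operatorname{tr}W)^{1/4}\|P\|_{4,D}^{k-1}\|WGx\|_{4,D}\le(\operatorname{tr}W)^{1/4}\|P\|_D^{(k-1)/2}\|x\|_2 .$$

*Lower bound.* Take $\ell=1$, observe one pixel, and let $S$ consist of the others. Then $P_S=R_S=W_S$. Set $\xi_i=0$ at $\sqrt n$ pixels of $S$, and give the rest distinct nonzero values.

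For $r\ge\sqrt n$, the matrix $K_S$ is positive. Hence $W_S^k\to ed^\top/(e^\top d)$ with $d=K_Se$, and
$$\Gamma(W_S)^2\ge(n-1)\|d\|_2^2/(e^\top d)^2 .$$
Let $r$ and the gaps between the distinct values tend to infinity. Then $\sqrt n$ of the degrees tend to $\sqrt n$, and the others tend to $1$. The limit of the right side is at least $(n-1)n^{3/2}/(2n-2)^2>\sqrt n/4$. Proposition 2 gives the lower bound $\frac12n^{1/4}$, for both algorithms and all parameters. ∎

### A.3 Proof of Theorem 2

In this subsection, $\|\cdot\|=\|\cdot\|_{p,D}$ and $m=m_p$, and constants depend only on $p$ and $\rho$. We use
$$\kappa\le\tfrac12,\qquad|\sinh\kappa v|\le\kappa|\sinh v|,\qquad\tfrac25\kappa^2\le m\le\tfrac18.\tag{4}$$
The lower bound on $m$ follows by taking $y=1$ in (2).

By continuity, we may replace $K$ by $(1-\varepsilon)K+\varepsilon I$. Proposition 1 then places the spectrum of $R$ in the open unit disc. Steps 1–4 prove that
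$$|\lambda-1|\,\|x\|\le C\|(\lambda I-R)x\|\qquad(|\lambda|=1).\tag{5}$$
As $R$ is real, it suffices to take $\lambda=e^{\mathrm i\theta}$ with $0\le\theta\le\pi$.

**Step 1: reduction to pairs of pixels.** Give pixel $i$ the type $t(i)=A_{ii}\in\{0,1\}$. By (1), at a pixel of type $t$,
$$((\lambda I-R)x)_i=\mu_tx_i-f_t(Wx)_i,$$
where $\mu_0=\lambda$, $f_0=1$, $\mu_1=\lambda-s$, and $f_1=1-2s$.

Choose multipliers $\omega_0,\omega_1\in\mathbb C$ and corrections $c_{00},c_{11}\ge0$, and set $c_{01}=c_{10}=0$. Put $a_t=\operatorname{Re}(\omega_t\mu_t)$ and $b_t=\omega_tf_t$, and define
$$H_{tt'}(v)=a_te^v+a_{t'}e^{-v}-\big|b_te^{\kappa v}+\bar b_{t'}e^{-\kappa v}+2c_{tt'}\big|,\qquad\eta_{tt'}=\inf_{v\in\mathbb R}\frac{H_{tt'}(v)}{2\cosh v}.$$
We have $\eta_{01}=\eta_{10}$. Each $\eta_{tt'}$ is Lipschitz in the coefficients $a,b,c$, and hence continuous in $\theta$ and the multipliers. Let $\eta=\min_{t,t'}\eta_{tt'}$. We claim that
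$$\eta\,\|x\|\le\max_t|\omega_t|\;\|(\lambda I-R)x\|.\tag{6}$$

We may assume that no $x_i$ vanishes. Consider
$$J=2\operatorname{Re}\sum_id_i\,\omega_{t(i)}|x_i|^{p-2}\bar x_i\,((\lambda I-R)x)_i .$$
Write $t=t(i)$ and $t'=t(j)$. By the symmetry of $K$,
$$J=\sum_{i,j}K_{ij}\Big[a_t|x_i|^p+a_{t'}|x_j|^p-\operatorname{Re}\big((b_t|x_i|^{p-2}+\bar b_{t'}|x_j|^{p-2})\bar x_ix_j\big)\Big].$$
Put $\phi_i=|x_i|^{p/2-1}x_i$. The sum $2\sum_{i,j}K_{ij}c_{tt'}\operatorname{Re}(\bar\phi_i\phi_j)$ is nonnegative, since the principal submatrices of $K$ are positive semidefinite. Subtracting it, and setting $e^{v_{ij}}=|x_i/x_j|^{p/2}$, we get
$$J\ge\sum_{i,j}K_{ij}|x_ix_j|^{p/2}H_{tt'}(v_{ij})\ge\eta\sum_{i,j}K_{ij}\big(|x_i|^p+|x_j|^p\big)=2\eta\|x\|^p .$$
Bounding $J$ above by Hölder's inequality gives (6).

We always take $\omega_0=e^{-\mathrm i\chi}$, and the corrections are zero unless specified. Since $|b_0e^{\kappa v}+\bar b_0e^{-\kappa v}|^2=4(\sinh^2\kappa v+\cos^2\chi)$, it follows from (4) that
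$$\eta_{00}\ge\cos(\theta-\chi)-\max\{\kappa,|\cos\chi|\}.\tag{7}$$
Also, $H_{tt'}(v)/(2\cosh v)$ tends to $a_t$ and $a_{t'}$ as $v\to\pm\infty$. So when $a_0,a_1>0$, pointwise positivity of $H_{tt'}$ implies $\eta_{tt'}>0$.

**Step 2: the case $\rho<2$ or $\theta\ge\pi/3$.** Here $|\mu_1|>|f_1|$. Indeed, if $\rho<2$, then $|\mu_1|\ge1-s>|1-2s|$. If $\theta\ge\pi/3$, then $|\mu_1|^2\ge1-s+s^2>(1-2s)^2$.

Take $\chi=\theta$, and choose $\omega_1$ so that $\omega_1\mu_1>1>|\omega_1f_1|$. Then $a_0=|b_0|=1$ and $a_1>1>|b_1|$. Since $\cosh\kappa v\le\cosh v$, we get $\eta_{01},\eta_{11}>0$.

For $0<\theta<\pi$, (7) gives $\eta_{00}>0$. For $\theta=\pi$, take $c_{00}=1$. Then $\eta_{00}\ge1-\kappa$, because $\cosh\kappa v-1\le|\sinh\kappa v|\le\kappa\cosh v$.

**Step 3: the case $\rho\ge2$ and $0\le\theta<\pi/3$.** Put $\beta=1/(\rho-1)$, so that $\beta>m$ by hypothesis. Now $f_1<0$ and
$$\mu_1/|f_1|=\beta\lambda+(1+\beta)(\lambda-1).$$
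Let $\alpha=\theta/2$ and $\sigma=\sin^2\alpha\le1/4$. Take $\chi=\alpha$ and $\omega_1=we^{-3\mathrm i\alpha}/|f_1|$, with $w>0$ chosen below. Then
$$a_0=\cos\alpha,\quad b_0=e^{-\mathrm i\alpha},\quad a_1=w\cos\alpha\,[\beta(1+4\sigma)+4\sigma],\quad b_1=-we^{-3\mathrm i\alpha}.$$
Set $B=\cos\alpha\,[m(1+4\sigma)+4\sigma]>0$, so that $a_1>wB$. To obtain $\eta_{01},\eta_{11}>0$, it is enough to prove $H_{01},H_{11}\ge0$ with $a_1$ replaced by $wB$. We make this replacement for the rest of the step.

*One missing and one observed pixel.* Define $v_0$ by $e^{2(1-\kappa)v_0}=B/a_0$, and take $w=e^{2\kappa v_0}$. Then
$$H_{01}(v_0+u)=2e^{\kappa v_0}\Big[\sqrt{a_0B}\,\cosh u-\sqrt{\sinh^2\kappa u+\sin^22\alpha}\,\Big].$$
This is nonnegative, because $\sinh^2\kappa u\le m\cosh^2u$ and
$$a_0B=(1-\sigma)(1+4\sigma)m+4\sigma(1-\sigma)\ge m+\sin^22\alpha .$$

*Two observed pixels.* Take $c_{11}=w(B+\cos3\alpha)\ge0$. Put $X=\cosh\kappa v-1$ and $E=\sin^23\alpha-B\cos3\alpha$. The inequality $H_{11}\ge0$ is equivalent to
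$$B^2\cosh^2v\ge(X\cos3\alpha-B)^2+X(X+2)\sin^23\alpha,$$
that is, to $B^2\sinh^2v\ge X(X+2E)$. With $Y=\sinh^2(v/2)$ and $q=\sinh^2(\kappa v/2)/m$, this reads
$$B^2Y(1+Y)\ge mq(mq+E).$$
By (2), $q\le1+Y$, and by (4), $Y\ge\frac25q$. Hence $Y(1+Y)\ge q\max\{q-1,\frac25+\frac4{25}q\}$. It therefore suffices to show that
$$\Psi(q):=B^2\max\big\{q-1,\tfrac25+\tfrac4{25}q\big\}-m^2q-mE\ge0\qquad(q\ge0).$$
Using $\sigma\le1/4$, $(1-\sigma)(1+4\sigma)\ge1$, and $m\le1/8$, we have
$$B^2\ge m^2+8m\sigma+12\sigma^2,$$
$$E=\sigma(5-4\sigma)-m(1-\sigma)(1-16\sigma^2)\le-m+(5+m)\sigma+(16m-4)\sigma^2\le-m+\tfrac{16}3\sigma .$$
The function $\Psi$ is piecewise linear, with one break at $q=5/3$ and final slope $B^2-m^2\ge0$. Moreover,
$$\Psi(0)\ge\tfrac75m^2-\tfrac{32}{15}m\sigma+\tfrac{24}5\sigma^2\ge0,\qquad\Psi(5/3)\ge8\sigma^2\ge0 .$$
Thus $\Psi\ge0$, and $\eta_{01},\eta_{11}>0$.

If $\theta>0$, increase $\chi$ slightly. This keeps $\eta_{01}$ and $\eta_{11}$ positive, and (7) gives
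$$\eta_{00}\ge2\sin(\theta/2)\sin(\chi-\theta/2)>0.\tag{8}$$

**Step 4: uniformity in $\theta$.** At $\theta=0$, Step 2 or Step 3 gives parameters with $\chi=0$ and $\eta_{01},\eta_{11}>0$. Keep these values of $\omega_1$ and $c_{11}$. By continuity, we can fix small numbers $0<\theta_0<\chi<\pi/3$ such that $\eta_{01}$ and $\eta_{11}$ are bounded away from zero for $\theta\in[0,\theta_0]$. On this interval, the computation in (8) gives $\eta_{00}\ge|\lambda-1|\sin(\chi/2)$. So (6) implies (5) there.

Each $\theta\in[\theta_0,\pi]$ has parameters with $\eta>0$, and these work in a neighborhood of $\theta$. Compactness completes the proof of (5). None of the choices involved $n$, $K$, or $\Omega$.

**Step 5: from the resolvent to the powers.** The function $(\lambda-1)(\lambda I-R)^{-1}$ is analytic on $|\lambda|\ge1$, including infinity. By (5) and the maximum principle, its norm is at most $C$ there, and we may assume $C\ge1$. This is Ritt's condition, which is known to imply power boundedness [11, 12]. We recall the argument to show that the bound is uniform.

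For $k\ge1$ and $|\theta|\le\pi$, put
$$\lambda=(1+1/k)e^{\mathrm i\theta},\qquad z(\theta)=\lambda-e^{\mathrm i\theta}|e^{\mathrm i\theta}-1|/(2C).$$
We have $|\lambda-1|\ge\max\{1/k,|e^{\mathrm i\theta}-1|\}$. By the Neumann series, the resolvent exists on the segment from $z(\theta)$ to $\lambda$ and has norm at most $2Ck$ there. In particular, the curve $z$ encloses the spectrum. Also $|z'(\theta)|\le3$ and $|z(\theta)|^k\le\exp\big(1-k|\theta|/(\pi C)\big)$. Cauchy's integral formula gives $\|R^k\|\le17C^2$. ∎

### A.4 Proof of Theorem 3

**Upper bound.** From (1),
$$R^k=(sA)^k+\sum_{j=0}^{k-1}R^{k-1-j}FW(sA)^j.\tag{9}$$
For $2<p\le4$, Hölder's inequality and $d_i\ge1$ give
$$\|x\|_{p/2}\le n^{2/p-1/2}\|x\|_2,\qquad\|x\|_2\le n^{1/2-1/p}\|x\|_{p,D}.$$
Combining these with Lemma 1, $\|F\|_{p,D}\le1$, and $\sum_js^j=1+\rho$, we obtain
$$\Gamma(R)\le1+(1+\rho)\,n^{1/p}\sup_k\|R^k\|_{p,D}.\tag{10}$$
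For $p=4$, Lemma 1 allows us to replace $n^{1/4}$ by $(\operatorname{tr}W)^{1/4}$. Now apply Theorem 2, with $p=4$ if $\rho<9$, and with $p\uparrow1/\delta(\rho)$ otherwise.

**Lower bound.** Appendix A.2 gives $\Gamma_{\rm ADMM}\ge\frac12n^{1/4}$, so let $\rho>9$. Fix $p\in(1/\delta(\rho),4]$, so that $m_p>1/(\rho-1)$. Choose $y>0$ and $\beta'$ with
$$\frac1{\rho-1}<\beta'<\frac{\sinh^2\kappa y}{\cosh^2y},\tag{11}$$
and put $g=e^{2y}$ and $w=g^{2/p}$. Let $\varepsilon\in(0,1)$ be a small constant, to be fixed below, and let $L$ be large.

**Step 1: the denoiser.** Put
$$\nu=\lceil g^L/\varepsilon\rceil,\qquad N=\nu^2,\qquad\ell=2L^2+1,\qquad r=2\nu\ell\lceil1/\varepsilon\rceil .$$
Let $S_0$ be a $\nu\times\nu$ grid of pixels with spacing $\ell$. For $0\le j\le L$, let $S_j$ be its horizontal translate by $jr/2$, and put $S=\bigcup_jS_j$. The patches around $S$ are disjoint and fit in any image of side at least $(L+1)r$. Between $S_j$ and $S_l$, the hat function equals $(1-|j-l|/2)_++O(\varepsilon)$, and it vanishes if $|j-l|\ge3$.

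Choose unit vectors $v_i\in\mathbb R^{\ell^2}$, $i\in S$, whose pairwise inner products have modulus at most $\varepsilon/(2L\log g)$. Normalized random sign vectors work for large $L$: by Hoeffding's inequality, each of the $e^{O(L)}$ pairs fails with probability at most $2e^{-cL^2}$, where $c>0$ is independent of $L$.

For $i\in S_j$, set $\xi_i=\sqrt{(L-j)\log g}\;v_i$. For distinct $i\in S_j$ and $i'\in S_l$ with $|j-l|\le2$, we then have
$$(K_S)_{ii'}=g^{2(j-L)}\big[g^{l-j}(1-|j-l|/2)_++O(\varepsilon)\big].$$
The diagonal entry satisfies $1\le\varepsilon^2Ng^{2(j-L)}$, so it carries an $O(\varepsilon^2)$ fraction of its row sum.

Write $\bar x_j$ for the mean of $x$ on $S_j$, with $\bar x_{-1}=0$. For $i\in S_j$ and $j<L$, define
$$(W^\circ x)_i=\frac{g^{-1}\bar x_{j-1}+2\bar x_j+g\bar x_{j+1}}{Z_j},$$
where $Z_0=2+g$ and $Z_j=g^{-1}+2+g=4\cosh^2y$ for $j\ge1$. The estimates above show that row $i$ of $W_S$ is within $O(\varepsilon)$ of row $i$ of $W^\circ$ in the $1$-norm. The implied constant depends only on $g$.

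**Step 2: an approximate eigenvector.** Use the norm $\|x\|_*=\max_j\max_{i\in S_j}w^j|x_i|$. On vectors that are constant on $S_L$, consider the square linear system
$$\big((W^\circ+\beta'I)x\big)_i=z_i\quad(i\notin S_L),\qquad\bar x_0=\tau .\tag{12}$$
It is equivalent to $\bar x_0=\tau$ together with the following equations for $i\in S_j$ and $j<L$:
$$x_i-\bar x_j=\frac{z_i-\bar z_j}{\beta'},\qquad g\bar x_{j+1}+(2+\beta'Z_j)\bar x_j+g^{-1}\bar x_{j-1}=Z_j\bar z_j .$$
These determine $x$. For $j\ge1$, the recurrence has constant coefficients and characteristic roots $-e^{\pm\varphi}/g$, where by (11)
$$2\cosh\varphi=2+4\beta'\cosh^2y<2\cosh2\kappa y .$$
Both roots have modulus less than $g^{\kappa-1}=1/w$. Thus $w^j\bar x_j$ satisfies a stable recurrence with input $O(\|z\|_*)$. It follows that
$$\|x\|_*\le C_1\max\{\|z\|_*,|\tau|\},$$
with $C_1$ independent of $L$ and $\varepsilon$.

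Replacing $W^\circ$ by $W_S$ in (12) is a perturbation of norm $O(\varepsilon w^2)$, because both matrices link only groups with $|j-l|\le2$. Fix $\varepsilon$ so that this norm is at most $1/(2C_1)$. The Neumann series then gives a vector $x$ with $\bar x_0=1$ and $\|x\|_*\le2C_1$, such that $(W_S+\beta'I)x$ vanishes outside $S_L$. On $S_L$, the entries of this residual are at most $2C_1(w^2+\beta')w^{-L}$ in modulus. Since $\bar x_0=1$ implies $\|x\|_2\ge\sqrt N$, we conclude that
$$\|(W_S+\beta'I)x\|_2\le C_2w^{-L}\|x\|_2 .\tag{13}$$

**Step 3: growth of the powers.** Take any mask containing $S$. Then $R_S=sI-(2s-1)W_S$. Put $\lambda=s+(2s-1)\beta'$, which exceeds $1$ by (11). Since $\lambda I-R_S=(2s-1)(W_S+\beta'I)$ and the spectrum of $R_S$ lies in $[0,1]$,
$$x=(2s-1)\sum_{k\ge0}\lambda^{-k-1}R_S^k(W_S+\beta'I)x .\tag{14}$$
Together with (13), this gives $\Gamma(R_S)\ge(\lambda-1)w^L/C_2$.

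Given a large $n$, choose the largest $L$ with $(L+1)r\le\sqrt n$. As $(L+1)r$ has order $L^3g^L$, we get $g^L\ge c\sqrt n/\log^3n$. Proposition 2 now yields
$$\Gamma_{\rm ADMM}(n,\rho)\ge c'\,(n/\log^6n)^{1/p}.$$
Letting $p\downarrow1/\delta(\rho)$ finishes the proof. ∎

To obtain Remark 2, multiply (9) by $W$ and use $\|W\|_{p,D}\le1$ for the upper bound. For the lower bound, multiply (14) by $W_S$, and note that $\|W_Sx\|_2\ge(\beta'-C_2w^{-L})\|x\|_2$. Proposition 2 and the example in Appendix A.2 apply to $WR^k$ without change.

### A.5 Proof of Corollary 1

If $\rho>1+1/m_p$, then $\delta(\rho)>1/p$. A uniform bound on $\|R^k\|_{p,D}$ would give $\Gamma_{\rm ADMM}(n,\rho)=O(n^{1/p})$ by (10), contradicting Theorem 3. ∎
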